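# On the Sample Size of Deterministic and Randomized Decision Fusion Functions of Bounded Alternating Variation

Claude

*Autonomous unpublished manuscript*

**Abstract—** A fusion function that depends on $n$ unknown probabilities can be implemented by minimizing its empirical cost. Rao proposed to control the sample size through the variation of the function in these parameters, in order to cover Boolean combinations of threshold tests. We measure variation by alternating sums over grids. This is a normalization of Fréchet variation under which every decision tree that tests each parameter at most once per path has variation at most one. For variation at most $V$, we determine the worst-case distribution-free sample size up to absolute constants. When there are enough detectors, it is governed by $n\ln(2V)+n\ln n$ for deterministic fusion functions and by $n\ln(2V)+n\ln^2 n$ for randomized ones. Thus, for fixed $V$, randomization costs a factor of order $\ln n$. For the trees above, the bound of order $n^2$ given by known general methods is replaced by the exact order $n\ln n$. The upper bounds use a theorem on committee elections, and the randomized lower bound adapts the Bernstein–Vazirani algorithm.

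**Keywords—** Distributed decision fusion, empirical minimization, randomized rules, Fréchet variation, VC dimension.

## I. Introduction

A fusion center receives the decisions $u\in\{H_0,H_1\}^N$ of $N$ detectors and announces one of the two hypotheses. We describe a rule by the probability $\rho(u)$ that it announces $H_1$. Let $C_{ij}\in[0,M]$ be the cost of announcing $H_i$ when $H_j$ holds. We write $C(\rho)$ for the expected cost, and $\hat C(\rho)$ for its empirical version on an iid sample of $l$ pairs $(u,H)$.

A rule derived for known distributions has the form $R(p)=R(p,\cdot)$, where $p\in[0,1]^n$ is a vector of probabilities. We call
$$R:[0,1]^n\times\{H_0,H_1\}^N\to[0,1]$$
a *randomized fusion function*, and call it *deterministic* if its values lie in $\{0,1\}$. When $p$ is unknown we treat it as a free parameter, and seek a sample-based rule $\hat\rho$ such that
$$\mathbf P\Big[C(\hat\rho)-\inf_q C(R(q))>\epsilon\Big]\le\delta\quad\text{for every distribution of }(u,H). \tag{1.1}$$

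Rao studied Lipschitz fusion functions in [15]. In [16] he turned to discontinuous ones, such as $(p_1>t)\vee(p_2>t)$, and proposed empirical minimization for functions of bounded variation in each parameter separately. Some joint condition on the parameters is needed as well. A coordinatewise monotone function can take arbitrary values in $\{0,1\}$ on the line $q_1+q_2=1$, so the separate condition alone admits every family of deterministic rules.

The usual joint condition, Hardy–Krause variation, is poorly suited to the examples of [16]. It gives the disjunction of $n$ tests the value $2^n-1$. We instead take alternating sums in all parameters at once. Under the resulting *alternating variation*, every Boolean combination of $n$ tests, one per parameter, has variation at most one. This remains true when the thresholds and the order of the tests are chosen adaptively.

We ask how many examples such a variation bound requires, and whether it matters that the rule is randomized. For variation at most $V\ge1$, $\epsilon\le M/16$ and $\delta\le1/10$, we show that the answer is, up to absolute constants,
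$$s=\frac{M^2}{\epsilon^2}\Big[\min(2^N,d)+\ln\frac1\delta\Big],\qquad 
d=\begin{cases}n\ln(2V)+n\ln(2n)&\text{(deterministic)},\\ n\ln(2V)+n\ln^2(2n)&\text{(randomized)}.\end{cases} \tag{1.2}$$

The closest general results count operations or boundaries. They are due to Goldberg and Jerrum [11], Balcan et al. [3], and most recently Nguyen and Nguyen [14]. A tree that tests each parameter once per path can have depth $n$ and $2^n-1$ different thresholds, and for such trees these results give order $n^2$. They do not cover general functions of bounded alternating variation, which need not have any piecewise structure. The oscillation bound of [3] gives logarithmic dependence on $V$ for deterministic functions of one parameter. Our proofs involve bounded polynomials evaluated on threshold strings, which Bun and Voronova [8] studied for a different purpose.

Section II introduces alternating variation and the committee theorem. Section III proves (1.2).

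## II. Fusion Functions of Bounded Alternating Variation

Throughout, $c$ denotes a positive absolute constant whose value may change from line to line.

Let $\mathrm{ev}_x$ denote evaluation at $x$. For an interval $I=(\alpha,\beta]$, let $\Delta_I=\mathrm{ev}_\beta-\mathrm{ev}_\alpha$. An *alternating sum* in one variable is a functional
$$\mathrm{ev}_{x_0}-\mathrm{ev}_{x_1}+\mathrm{ev}_{x_2}-\dots+\mathrm{ev}_{x_{2k}},\qquad x_0\le x_1\le\dots\le x_{2k},\quad k\ge0 .$$
Equivalently, it is $\mathrm{ev}_{x_0}+\sum_I\Delta_I$, where the intervals $I$ are disjoint and lie to the right of $x_0$. An alternating sum in $n$ variables is a product $A=A_1\otimes\dots\otimes A_n$ of such functionals. The *alternating variation* of $f:[0,1]^n\to\mathbb R$ is
$$\|f\|=\sup_A|Af| .$$
In particular, $\sup|f|\le\|f\|$. A fusion function has variation at most $V$ if $\|R(\cdot,u)\|\le V$ for every $u$.

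A *read-once tree* is a decision tree with leaves in $\{0,1\}$ whose nodes compare one parameter with a constant, such that no parameter is tested twice on a path. Such a tree can change value $2^n-1$ times along the diagonal, by performing a bisection. We note four facts.

(i) In one variable, $A1=1$, and $A$ maps the indicator of $\{x>\tau\}$ or $\{x\ge\tau\}$ to $0$ or $1$.

(ii) A read-once tree has $\|f\|\le1$. If the root tests $q_j$, its two subtrees $f_0,f_1$ do not involve $q_j$. By (i), $Af$ equals $Af_0$ or $Af_1$, and induction applies.

(iii) If $\phi$ applies a nondecreasing map to each variable, then $f\mapsto A(f\circ\phi)$ is again an alternating sum.

(iv) Define the Fréchet variation [6], [10], including the faces through the origin, by
$$V_F(f)=\sum_{S\subseteq\{1,\dots,n\}}\sup\Big|\Big(\bigotimes_{j\in S}\sum_I\sigma_{j,I}\Delta_I\otimes\bigotimes_{j\notin S}\mathrm{ev}_0\Big)f\Big|,$$
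where the supremum is over partitions of the axes and signs $\sigma_{j,I}$. Then $\|f\|\le V_F(f)\le3^n\|f\|$. For the first inequality, write $A_j=\mathrm{ev}_0+\sum\Delta_I$, expand, and regard coefficients in $\{0,1\}$ as averages of signs. For the second, write each signed sum as a difference of two alternating sums.

Since $V_F$ is at most the Hardy–Krause variation plus $|f(0)|$, our upper bounds also hold under either classical condition.

We use the following result from voting theory. With a larger constant, it is due to Jiang, Munagala and Wang [12].

**Lemma 1** (Charikar et al. [9, Theorem 2]). *Let $\mathcal X\subset\mathbb R^m$ be finite and nonempty, and let $K\ge1$ be an integer. There is a nonempty subset of at most $K$ vectors of $\mathcal X$ whose coordinatewise maximum is strictly exceeded, by each vector of $\mathcal X$, in fewer than $10m/K$ coordinates.*

In [9] the coordinates are voters, the vectors are candidates, and the constant is $9.8217$. Ties may be broken arbitrarily. We call the subset a *committee*.

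## III. Sample-Based Implementation

Let $\hat p$ be any parameter satisfying
$$\hat C(R(\hat p))\le\inf_q\hat C(R(q))+\epsilon/2. \tag{3.1}$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n,N\ge1$, $V\ge1$, $0<\epsilon\le M/16$ and $0<\delta\le1/10$. In both the deterministic and the randomized case, with $s$ as in (1.2):*

*(a) For every fusion function of alternating variation at most $V$, the rule $R(\hat p)$ satisfies (1.1) when $l\ge c_1s$.*

*(b) For the costs $C_{01}=C_{10}=M$ and $C_{00}=C_{11}=0$, there is a fusion function of alternating variation at most $V$ for which no method satisfies (1.1) when $l<c_2s$.*

Part (a) follows from a count of the behaviors of $t$ functions.

**Theorem 2.** *Let $f_1,\dots,f_t:[0,1]^n\to\mathbb R$ satisfy $\|f_i\|\le V$, where $V\ge1$.*

*(a) If the $f_i$ are $\{0,1\}$-valued, then $(f_1(q),\dots,f_t(q))$ takes at most $(2tV)^{168n}$ values.*

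*(b) Let $0<\eta\le1$. If $Q\subset[0,1]^n$ satisfies $\max_i|f_i(q)-f_i(q')|>4\eta$ for all distinct $q,q'\in Q$, then*
$$\ln|Q|\le cn\big[\ln^2(2n)+\ln(tV/\eta)\big].$$

Part (b) of Theorem 1 follows from three constructions. Call a family $f_1,\dots,f_D:[0,1]^n\to[0,1]$ *free* if, for every $\theta\in\{\pm1\}^D$, some $q$ satisfies $\theta_i(2f_i(q)-1)\ge1/2$ for all $i$.

**Theorem 3.** *For all $n\ge1$ and $V\ge1$, there are free families consisting of:*

*(a) $n\lfloor\log_2V\rfloor$ functions with values in $\{0,1\}$ and $\|f_i\|\le V$;*

*(b) at least $cn\ln(2n)$ read-once trees;*

*(c) at least $cn\ln^2(2n)$ functions with $\|f_i\|\le1$.*

### A. Counting for deterministic functions

Define $J$ by $2^{J-1}\le n<2^J$. We locate $q$ in $J$ rounds, each of which halves a bound on the degree of certain polynomials. Querying maximal monomials is an idea of Nisan and Smolensky (see [7]). Lemma 1 tells us which monomials to query.

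*Proof of Theorem 2(a).* We may assume $t>n$, since otherwise the bound $2^t$ suffices. It is enough to count on an arbitrary finite grid, which we relabel as $\{0,\dots,m\}^n$. For a box $B=\prod_j[\alpha_j,\beta_j]$ of the grid, define
$$P_{i,B}(z)=\bigotimes_{j=1}^n\Big(\mathrm{ev}_{\alpha_j}+\sum_{\alpha_j<x\le\beta_j}z_{j,x}\Delta_{(x-1,x]}\Big)f_i .$$
This polynomial has integer coefficients, and each monomial contains at most one variable for each $j$. For $q\in B$, its value at $z_{j,x}=\mathbf 1[x\le q_j]$ is $f_i(q)$. Passing to a smaller box fixes some variables to $0$ or $1$. At every $0$–$1$ point its value is an alternating sum of $f_i$, and so is at most $V$ in absolute value.

Call a monomial of $P_{i,B}$ *maximal* if it divides no other monomial of $P_{i,B}$. Substitute $z=(1+\sigma)/2$ with independent uniform signs $\sigma$. A maximal monomial of degree $r$ then gives a Walsh coefficient of magnitude at least $2^{-r}$. By Parseval's identity, if $\deg P_{i,B}<b$ there are at most $4^bV^2$ maximal monomials.

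Suppose that $q\in B$ and that all $P_{i,B}$ have degree less than $b$. Associate with each of their maximal monomials a vector in $\mathbb R^{2n}$, as follows. A variable $z_{j,x}$ of the monomial sets entry $(j,-)$ to $x$ if $x\le q_j$, and sets entry $(j,+)$ to $m+1-x$ otherwise. All other entries are zero.

Apply Lemma 1 with $K=\lceil40n/b\rceil$. For each variable $z_{j,x}$ in a committee member, cut the box between $x-1$ and $x$ in coordinate $j$, and keep the side containing $q$. Call the result $B^+$. If there are no monomials, put $B^+=B$.

Every monomial of $P_{i,B^+}$ divides a maximal monomial $\mu$ of $P_{i,B}$. Each of its variables survived all the cuts, and therefore supplies a distinct entry in which $\mu$ strictly exceeds the committee. Hence
$$\deg P_{i,B^+}<20n/K\le b/2 .$$

Given $B$, the box $B^+$ is determined by at most $K$ maximal monomials and the outcomes of their cuts. As $q$ varies, there are therefore at most $(2tV^28^b)^K$ possibilities for $B^+$.

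Start with the whole grid and take $b=2^J,2^{J-1},\dots,2$. Every $f_i$ is constant on the final box. Since $b\le2n$, we have $K\le42n/b$. The logarithm of the number of final boxes is thus at most
$$42n\big[\ln(2tV^2)+J\ln8\big]\le168n\ln(2tV),$$
where we used $2^J\le2t$. ∎

### B. Counting for randomized functions

Real coefficients can be arbitrarily small, so we count differences across dyadic intervals instead.

Consider a grid with $2^k$ points on each axis, $k\ge1$, relabeled as $\{0,\dots,2^k-1\}^n$. A *dyadic interval* is an interval $(a2^r,(a+1)2^r]$ with both endpoints on the axis, where $a,r\ge0$ are integers. There are $k$ possible lengths. Every interval $(\alpha,\beta]$ is a disjoint union of at most $2k$ dyadic intervals. The binary expansion of $x$ splits $(0,x]$ into at most $k$ consecutive dyadic intervals, which we call the *pieces* of $x$.

A *term* $T$ consists of an index $i\le t$, a set $S$ of coordinates, and a dyadic interval $I_j$ for each $j\in S$. Its *order* is $|T|=|S|$. Its value at a grid point $x$ is
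$$D_T(x)=\Big(\bigotimes_{j\in S}\Delta_{I_j}\otimes\bigotimes_{j\notin S}\mathrm{ev}_{x_j}\Big)f_i .$$

**Lemma 2.** *For a fixed $x$ and $\gamma>0$, at most $e\,tV^2(4nk)^b/\gamma^2$ terms satisfy $|T|\le b$ and $|D_T(x)|\ge\gamma$.*

*Proof.* Fix $i$, $S$, and one interval length for each $j\in S$. Dyadic intervals of equal length are disjoint. Apply to $f_i$ the functional
$$\mathrm{ev}_0+\sum_I\tfrac12(1+\sigma_{j,I})\Delta_I$$
in each coordinate $j\in S$, and $\mathrm{ev}_{x_j}$ in the others. The result is a function of the signs that is bounded by $V$. Its Walsh coefficient at $\prod_{j\in S}\sigma_{j,I_j}$ is $2^{-|S|}D_T(x)$. The sum of $D_T(x)^2$ over these terms is therefore at most $4^{|S|}V^2$. Summing over $i$, $S$ and the $k^{|S|}$ choices of lengths gives
$$\sum_T(4nk)^{-|T|}D_T(x)^2\le tV^2(1+1/n)^n\le e\,tV^2 ,$$
which implies the claim. ∎

*Proof of Theorem 2(b).* We may assume that $Q$ is finite. Put $\Lambda=1+\ln(tV/\eta)$.

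*Step 1: Rounding to a small grid.* Fix a coordinate $j$. Call two numbers *far* if replacing one by the other in coordinate $j$ changes some $f_i$ by more than $\eta/n$, for some values of the remaining coordinates. Among the $j$th coordinates of the points of $Q$, let $a_0$ be the least. Let $a_{\nu+1}$ be the least one that exceeds $a_\nu$ and is far from it. This gives $a_0<\dots<a_r$. Rounding the $j$th coordinate down to this list changes each $f_i$ by at most $\eta/n$.

Suppose $r\ge1$. Choose a witness for each of the $r$ consecutive far pairs, and place all witnesses in a grid with $2^\kappa$ points per axis, where $\kappa=\lceil\log_2(r+1)\rceil$. Split $(a_{\nu-1},a_\nu]$ into dyadic intervals. In each other coordinate, write $\mathrm{ev}_y=\mathrm{ev}_0+\sum\Delta_I$, summed over the pieces of $y$.

The $\nu$th witnessing difference becomes a sum of at most $2\kappa(\kappa+1)^{n-1}\le(2\kappa)^n$ values $D_T(0)$, each with $I_j\subseteq(a_{\nu-1},a_\nu]$. Hence $r$ distinct terms satisfy $|D_T(0)|\ge(\eta/n)(2\kappa)^{-n}$. By Lemma 2,
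$$2^{\kappa-1}\le r\le e\,tV^2n^2\eta^{-2}(16n\kappa^3)^n .$$
Since $3n\ln\kappa\le\kappa/2+3n\ln(6n)$, this gives $\kappa\le c[n\ln(2n)+\Lambda]$.

Rounding all coordinates therefore changes each $f_i$ by at most $\eta$. It maps $Q$ into a grid with $2^k$ points per axis, where
$$1\le k\le c\,[\,n\ln(2n)+\Lambda\,]. \tag{3.2}$$

*Step 2: Live terms.* Fix a point $q$ of this grid and put $\lambda=1/(2nk)$. We use the following terminology.

- A *truncation* is a point $x$ such that each $x_j$ is $0$ or the right endpoint of a piece of $q_j$. Both $0$ and $q$ are truncations.
- A term is *ahead of* $x$ if each of its intervals $I_j$ is a piece of $q_j$ contained in $(x_j,q_j]$.
- An *extension* of a term keeps its index and its intervals, and may add intervals in further coordinates.
- A term $T$ is *live at* $x$ if it is ahead of $x$ and $|D_T(x')|\ge\eta\lambda^{|T|}$ for some truncation $x'\ge x$.

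Let $x\le x'$ be truncations, and let $T$ be ahead of $x$. Telescoping in the coordinates outside $S$ gives
$$D_T(x')=D_T(x)+\sum_{T'}D_{T'}(x), \tag{3.3}$$
where $T'$ runs over the proper extensions whose added intervals are pieces of $q_j$ inside $(x_j,x'_j]$. These terms are ahead of $x$, and
$$\sum_{T'}\lambda^{|T'|-|T|}\le(1+k\lambda)^n-1\le\sqrt e-1<\tfrac23 . \tag{3.4}$$

We claim that every term $T$ live at $x$ has an extension $T^*$, also live at $x$, such that
$$|D_{T^*}(x)|\ge\tfrac13\eta\lambda^{|T^*|}. \tag{3.5}$$
Choose $(T^*,x')$ to maximize $|D_{T^*}(x')|\lambda^{-|T^*|}$ over all extensions of $T$ ahead of $x$ and all truncations $x'\ge x$. The maximum $\omega$ is at least $\eta$, so $T^*$ is live. Apply (3.3) to $T^*$. By maximality and (3.4), the sum over its proper extensions has magnitude at most $\frac23\omega\lambda^{|T^*|}$. This proves (3.5).

*Step 3: Halving the order.* Suppose that all terms live at $x$ have order less than $b$. Take as candidates the live terms satisfying (3.5). Represent each by the vector in $\mathbb R^n$ of the right endpoints of its intervals, with zeros outside $S$. Apply Lemma 1 with $K=\lceil20n/b\rceil$, and let $x^+$ be the coordinatewise maximum of $x$ and the committee. If there are no candidates, put $x^+=x$. In either case $x^+$ is a truncation.

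A term $T$ live at $x^+$ is also live at $x$, so it has a candidate extension. That extension strictly exceeds $x^+$, and hence the committee, in all $|T|$ coordinates of $T$. Therefore $|T|<10n/K\le b/2$.

Every committee member has order less than $b$ and satisfies $|D_T(x)|\ge\eta\lambda^b/3$. The set of all terms with these two properties depends on $x$ and $b$, but not on $q$. By Lemma 2, given $x$ and $b$, the number of possible points $x^+$ is at most
$$\big[26\,tV^2\eta^{-2}(16n^3k^3)^b\big]^K .$$

Start from $x=0$ and take $b=2^J,\dots,2$. Since $K\le22n/b$, the logarithm of the number of possible final points is at most
$$22n\big[\ln(26tV^2/\eta^2)+J\ln(16n^3k^3)\big]\le cn\big[\ln^2(2n)+\Lambda\big]. \tag{3.6}$$
Here we used (3.2) and $\ln(2n)\ln\Lambda\le\ln^2(2n)+\Lambda$.

At the final point $x$, no term of positive order is live. Apply (3.3) and (3.4) to the terms of order zero, with $x'=q$. This gives $|f_i(q)-f_i(x)|\le\eta$ for all $i$. Including the rounding, two points of $Q$ with the same final point differ by at most $4\eta$ in every $f_i$, so they are equal. Thus (3.6) bounds $\ln|Q|$. ∎

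### C. Free families

We store messages in the binary digits of the parameters, as in the bit-extraction method [4]. The difficulty is that testing a late digit requires knowledge of the earlier digits, while each parameter may be used only once. We obtain the earlier digits from other parameters.

A *reader* on $g$ variables with error $\alpha$ consists of a set $Y$ of messages, binary words $w_1(y),\dots,w_g(y)$ of a fixed length, and functions $G_y:[0,1]^g\to\mathbb R$ for $y\in Y$, such that:

(R1) $\sum_y|AG_y|\le1$ for every alternating sum $A$.

(R2) $G_y(x)\ge1-\alpha$ whenever each $x_j$ has a terminating binary expansion that begins with $w_j(y)$.

**Lemma 3.** *Let $n=2^\nu$ and $1\le L\le\nu$. For $0\le\ell<L$, suppose there is a reader on $n/2^{\ell+1}$ variables with messages of $B_\ell$ bits, and that the errors sum to at most $1/4$. Then there is a free family of $\sum_{\ell<L}2^\ell B_\ell$ functions of variation at most one.*

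*Proof.* Place the coordinates at the leaves of a complete binary tree. Give each node of depth $\ell<L$ an arbitrary message of $B_\ell$ bits. Using the $\ell$th reader, encode that message on the leaves below its left child, and again on the leaves below its right child. Let the binary expansion of $q_j$ be the concatenation of the words that leaf $j$ receives, in order of depth.

Fix a node $v_\ell$ of depth $\ell<L$ and a bit position $\beta\le B_\ell$. Let $v_0,\dots,v_\ell$ be the path from the root, and let $v_{\ell+1}$ be either child of $v_\ell$. For $i\le\ell$, let $E_i$ be the set of leaves below the sibling of $v_{i+1}$. The sets $E_i$ are disjoint, and $E_i$ holds a copy of the message at $v_i$.

The digits preceding that copy are determined by the messages at $v_0,\dots,v_{i-1}$. Given proposed values $y_{<i}$ of these messages, let $\phi_{y_{<i}}$ remove the corresponding prefix from each coordinate in $E_i$. That is, it subtracts the prefix, multiplies by the appropriate power of two, and clips to $[0,1]$. This map is nondecreasing in each coordinate. For $y=(y_0,\dots,y_\ell)$, define
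$$\Pi_y(q)=\prod_{i=0}^{\ell}G^{(i)}_{y_i}\big(\phi_{y_{<i}}(q_{E_i})\big),\qquad F=\sum_y(-1)^{y_\ell(\beta)}\,\Pi_y ,$$
where $G^{(i)}$ belongs to the $i$th reader.

An alternating sum of $\Pi_y$ factors over the sets $E_i$. Sum over $y_\ell,y_{\ell-1},\dots,y_0$ in turn, using (R1) and fact (iii). This gives $\sum_y|A\Pi_y|\le1$. Hence $\|F\|\le1$, and $f=(1+F)/2$ has values in $[0,1]$ and variation at most one.

At the encoding point $q$, the true sequence of messages has $\Pi_y(q)\ge3/4$ by (R2). The other sequences therefore have total absolute weight at most $1/4$. So $F(q)$ has magnitude at least $1/2$, and its sign is determined by the stored bit. The functions $f$, one for each pair $(v_\ell,\beta)$, form a free family. ∎

A plain threshold test yields one bit per variable. The next reader yields an unbounded number of bits per variable. It repeats the Hadamard decoding of Bernstein and Vazirani [5], with counters that prevent a variable from being used twice. Spreading a counter over a long window so that a shift hardly disturbs it is a known device in quantum theory (see [2]). The final doubling of the variables follows [1]. The proof uses only real linear algebra.

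**Lemma 4.** *Let $h\ge2$ be a power of two and $W\ge1$ an integer. There is a reader on $4hW$ variables with messages of $hW\log_2h$ bits and error $2h/\sqrt W$.*

*Proof.* Let $\Gamma=\mathbb F_2^{\log_2h}$, $r=hW$ and $Y=\Gamma^r$. We first use $2hW$ variables $x_{a,i}$, where $a\in\Gamma$ and $1\le i\le2W$. For a message $y=(y_1,\dots,y_r)$, the word of $x_{a,i}$ is $(a\cdot y_1,\dots,a\cdot y_r)$.

Define the sign $\sigma_{a,i}(y_{<t})$ to be $+1$ if $x_{a,i}$ is less than the binary fraction
$$0.(a\cdot y_1)\cdots(a\cdot y_{t-1})1,$$
and $-1$ otherwise. For integers $i$ outside $\{1,\dots,2W\}$, let the sign be $+1$.

Let $\xi_k$, $k\in\mathbb Z^\Gamma$, be the standard basis of $\ell_2(\mathbb Z^\Gamma)$, and let $1_a\in\mathbb Z^\Gamma$ be the unit vector at $a$. Define the operators
$$U_a(y_{<t})\,\xi_k=\sigma_{a,k_a+1}(y_{<t})\,\xi_{k+1_a},\qquad 
Z(y_{\le t})=\frac1h\sum_{a\in\Gamma}(-1)^{a\cdot y_t}U_a(y_{<t}).$$
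Let $\varphi_0$ and $\varphi_1$ be the indicators of $\{0,\dots,W-1\}^\Gamma$ and $\{W,\dots,2W-1\}^\Gamma$, scaled to unit length. Put
$$\psi_y(x)=\big\langle\varphi_1,\;Z(y_{\le r})\cdots Z(y_{\le1})\varphi_0\big\rangle .$$

Each $U_a$ is an isometry. By the orthogonality of characters,
$$\sum_{y_t}Z(y_{\le t})^*Z(y_{\le t})=\frac1h\sum_aU_a^*U_a=\mathrm{Id}.$$
Summing over $y_r,\dots,y_1$ in turn shows that $\sum_y\psi_y^2\le1$. This holds for an arbitrary array of signs $\sigma_{a,i}(y_{<t})$.

Expand $\psi_y$ over the initial counter $k$ and the sequence $(a_1,\dots,a_r)$. Counters only increase, so each product in the expansion contains tests of distinct variables. By fact (i), applying an alternating sum $A$ replaces each test by a number $\pm1$ that depends only on $A$, $a$, $i$ and $y_{<t}$. Consequently
$$\sum_y(A\psi_y)^2\le1. \tag{3.7}$$

Now suppose that $x$ encodes $y$. A contributing product uses only indices $1\le i<2W$, for which $\sigma_{a,i}(y_{<t})=(-1)^{a\cdot y_t}$. Thus all signs cancel. If $a$ occurs $m_a$ times in $(a_1,\dots,a_r)$, then exactly $(W-|m_a-W|)_+$ initial values of its counter end in the second window. For a uniformly random sequence, $m_a$ is binomial with mean $W$ and variance at most $W$. Hence
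$$\psi_y(x)=\mathbf E\prod_{a\in\Gamma}\Big(1-\frac{|m_a-W|}{W}\Big)_+\ge\Big(1-\frac h{\sqrt W}\Big)_+ . \tag{3.8}$$

Take a second set of variables $x'$ carrying the same words, and set $G_y(x,x')=\psi_y(x)\psi_y(x')$. Then (R1) follows from (3.7) and the Cauchy–Schwarz inequality, and (R2) follows from (3.8). ∎

*Proof of Theorem 3.* (a) Take the first $\lfloor\log_2V\rfloor$ binary digits of each coordinate, with all digits of the number $1$ equal to one. The $i$th digit has $2^i-1$ unit jumps, so its variation is at most $2^i\le V$.

For (b) and (c), a single threshold test handles $n=1$. Otherwise we may assume $n=2^\nu$ by ignoring fewer than half of the coordinates.

(b) Store one bit in each of $g$ variables. Let $G_y$ be the indicator that the tests $x_j\ge1/2$ have outcomes $y$. By fact (i), this is a reader with error zero. Lemma 3 with $L=\nu$ gives $n\nu/2$ functions. Each of them tests the variables of $E_0,E_1,\dots$ in turn, once each, and so is a read-once tree.

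(c) Let $\nu\ge24$, $L=\lfloor\nu/2\rfloor$ and $h=2^{\lfloor\nu/12\rfloor}$. At depth $\ell<L$, use Lemma 4 with $W=n/(2^{\ell+3}h)\ge h^4$. The errors sum to at most $\nu/h$, which is at most $1/4$ once $\nu$ exceeds an absolute constant. Lemma 3 then gives
$$\frac n8\Big\lfloor\frac\nu2\Big\rfloor\Big\lfloor\frac\nu{12}\Big\rfloor$$
functions. The finitely many remaining values of $\nu$ are covered by (b), with a smaller $c$. ∎

### D. Sample size

The remaining steps are standard.

*Proof of Theorem 1(a).* Let $\mu$ be any distribution of $u$, and let $0<\eta\le1$. Let $Q$ be a finite set of at least two parameters whose rules are $\eta$-separated in $L_2(\mu)$. Any two of these rules differ by more than $\eta/2$ on a set of measure at least $3\eta^2/4$. By a union bound, some $t=\lceil3\eta^{-2}\ln|Q|\rceil$ points $u_i$ separate all pairs by more than $\eta/2$.

Apply Theorem 2 to $f_i=R(\cdot,u_i)$, and write $X=\ln|Q|$. In both cases,
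$$X\le c\,d\ln(3/\eta)+cn\ln(1+X).$$
We have $cn\ln(1+X)\le(1+X)/2+cn\ln(2cn)$ and $n\ln(2n)\le2d$. Hence $X\le c\,d\ln(3/\eta)$. A volume argument in dimension $2^N$ also gives $X\le2^N\ln(3/\eta)$.

Let $X(\eta)$ be the smaller of these two bounds. The uniform entropy inequality [18, Theorem 2.14.1] and the bounded differences inequality [13] show that, with probability at least $1-\delta$,
$$\sup_q|\hat C(R(q))-C(R(q))|\le\frac{cM}{\sqrt l}\Big[\int_0^1\!\sqrt{1+X(\eta)}\,d\eta+\sqrt{\ln(1/\delta)}\Big]\le c\,\epsilon\sqrt{s/l}.$$
For $l\ge c_1s$ the right side is at most $\epsilon/4$, and (3.1) then implies (1.1). ∎

*Proof of Theorem 1(b).* Rescale so that $M=1$. By Theorem 3, there is a free family of the required kind with $c\min(2^N,d)\le D\le2^N$. Choose distinct $u_1,\dots,u_D$ and set $R(\cdot,u_i)=f_i$, with $R=0$ elsewhere.

We use Assouad's argument [17, Chapter 2]. Put $\gamma=8\epsilon\le1/2$. Under $P_\theta$, let $u$ be uniform on $\{u_1,\dots,u_D\}$, and let $P_\theta(H_1\mid u_i)=(1+\gamma\theta_i)/2$. Then
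$$C(\rho)=\frac12-\frac\gamma2\Phi_\theta(\rho),\qquad \Phi_\theta(\rho)=\frac1D\sum_i\theta_i(2\rho(u_i)-1).$$
Some $R(q)$ has $\Phi_\theta\ge1/2$. So (1.1) forces $\Phi_\theta(\hat\rho)\ge1/4$ with probability at least $1-\delta$, and hence $\mathbf E\,\Phi_\theta(\hat\rho)\ge1/8$.

If two sign vectors differ in one entry, the Kullback–Leibler divergence between the laws of the samples is at most $4l\gamma^2/D$. By Pinsker's inequality, the average over $\theta$ of $\mathbf E\,\Phi_\theta(\hat\rho)$ is at most $\sqrt{2l\gamma^2/D}$. Therefore $l\ge D/(128\gamma^2)$.

Finally, $\Phi_{-\theta}=-\Phi_\theta$, so the method distinguishes $P_\theta$ from $P_{-\theta}$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [17] gives $2\delta\ge\frac12e^{-4l\gamma^2}$. Thus $l\ge\ln(1/(4\delta))/(4\gamma^2)$. The two bounds together give $l\ge c_2s$. ∎

**Corollary 1.** *Consider the fusion functions, with any number of detectors, for which every $R(\cdot,u)$ is a read-once tree. The largest VC dimension of $\{R(q):q\in[0,1]^n\}$ among them is of order $n\ln(2n)$.*

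*Proof.* By fact (ii) and Theorem 2(a), a shattered set of size $t$ satisfies $2^t\le(2t)^{168n}$, so $t\le cn\ln(2n)$. Theorem 3(b) gives the lower bound. ∎

The additional logarithm does not come from simply choosing among deterministic fusion functions at random. Suppose that $R$ is a convex combination of deterministic fusion functions, each of variation at most $V$. The expected uniform deviation is convex in $R$, so the deterministic sample size still suffices. For large $n$, the functions built from Lemma 4 therefore cannot all be written as mixtures of $\{0,1\}$-valued functions of variation at most one.

## IV. Conclusions

We determined, up to absolute constants, the worst-case sample size for fusion functions of bounded alternating variation. Adaptive threshold tests, one per parameter, have complexity of order $n\ln n$, although they may involve exponentially many thresholds. Randomized functions of the same variation have complexity of order $n\ln^2n$. A number of detectors logarithmic in $n$ is enough for this difference to appear. The separation is asymptotic, and our constants are not of practical size.

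The upper bounds also hold when $V$ bounds the classical Fréchet variation $V_F$. The lower bounds of order $n\ln n$ and $n\ln^2n$ are proved only for the alternating normalization. We leave open the exact order for randomized functions with $V_F$ fixed, and we have not considered the cost of computing $\hat p$.
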